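# Asymptotically Efficient Allocation Rules without Finite Information Numbers

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $\{P_\theta:\theta\in\Theta\}$ be an arbitrary family of distinct distributions on the real line with finite means $\mu(\theta)$. There are $k\ge2$ populations, and $\Pi_j$ yields independent observations $Y_{j1},Y_{j2},\dots$ from $P_{\theta_j}$, where $\boldsymbol\theta=(\theta_1,\dots,\theta_k)$ is unknown. At each stage an allocation rule $\varphi$ selects a population and receives its next observation as a reward. The selection may depend on the earlier observations and on an independent randomization.

Write $\mu^*=\max_j\mu(\theta_j)=\mu(\theta^*)$ and $\Delta_j=\mu^*-\mu(\theta_j)$, and call $\Pi_j$ *inferior* if $\Delta_j>0$. If $T_n(j)$ is the number of observations drawn from $\Pi_j$ in the first $n$ stages, the regret is

$$R_n(\boldsymbol\theta)=\sum_j\Delta_j\,E_{\boldsymbol\theta}T_n(j).\tag{1.1}$$

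A rule is *uniformly good* if

$$R_n(\boldsymbol\theta)=o(n^a)\qquad\text{for all }a>0\text{ and all }\boldsymbol\theta\in\Theta^k.\tag{1.2}$$

How small can the regret of such a rule be? Let $I(\theta,\lambda)$ be the Kullback–Leibler number, and let $\Lambda=\{\lambda\in\Theta:\mu(\lambda)>\mu^*\}$. The known answer is

$$\liminf_{n\to\infty}\frac{R_n(\boldsymbol\theta)}{\log n}\ge\sum_{j:\Delta_j>0}\frac{\Delta_j}{\inf_{\lambda\in\Lambda}I(\theta_j,\lambda)}.\tag{1.3}$$

Lai and Robbins [12] proved this with $I(\theta_j,\theta^*)$ in the denominator, under regularity conditions that include the finiteness of that number. The form (1.3) is due to Burnetas and Katehakis [4], and it holds for every family [10]. However, a population whose information numbers are infinite contributes zero to (1.3). The bound does not say whether such a population must be sampled once or $(\log n)^{1/2}$ times. We shall replace (1.3) by a bound that settles this question and that, for a wide class of families, cannot be raised even by an additive constant.

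Let $f_\theta,f_\lambda$ be densities of $P_\theta,P_\lambda$ with respect to a measure dominating both, and put $\rho(\theta,\lambda)=\int(f_\theta f_\lambda)^{1/2}$. A *likelihood ratio of $\theta$ to $\lambda$* is any Borel function $\ell$ with values in $[0,\infty]$ that equals $f_\theta/f_\lambda$ almost surely under $P_\theta$. For independent $Y_1,Y_2,\dots$ with law $P_\theta$, and for $b>0$ and $A\subset\Theta$, define

$$\tau(\theta,\lambda,b)=\inf\Big\{m\ge1:\prod_{i\le m}\ell(Y_i)\ge e^b\Big\},\qquad \tau(\theta,A,b)=\sup_{\lambda\in A}\tau(\theta,\lambda,b),\tag{1.4}$$

with $\sup\varnothing=0$. Thus $\tau(\theta,A,b)$ is the time by which one-sided sequential probability ratio tests have rejected every member of $A$. Put

$$U(\theta,A,b)=E_\theta\tau(\theta,A,b),\qquad W(A,b)=\sum_{j:\Delta_j>0}\Delta_j\,U(\theta_j,A,b).\tag{1.5}$$

Say that $A$ is *controlled relative to $\theta$* if $\sup_{\lambda\in A}\rho(\theta,\lambda)<1$ and if, for every $0<\eta<1$, there are finitely many likelihood ratios $\ell_1,\dots,\ell_s$ of $\theta$ to members of $A$ such that

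$$\min_{r\le s}E_\lambda\,\ell_r(Y)^{1-\eta}\le e^\eta\qquad\text{for every }\lambda\in A.\tag{1.6}$$

**Theorem 1.** *Fix $\boldsymbol\theta\in\Theta^k$.*

(i) *For every uniformly good rule, every finite $F\subset\Lambda$ and every $0<\epsilon<1$,*

$$R_n(\boldsymbol\theta)\ge W\big(F,(1-\epsilon)\log n\big)-o(1).\tag{1.7}$$

(ii) *Suppose that, for each inferior $\Pi_j$, the set $\Lambda$ is a countable union of sets controlled relative to $\theta_j$. Then for every real sequence $r_n$,*

$$\inf_\varphi\ \limsup_{n\to\infty}\{R_n(\boldsymbol\theta)-r_n\}=\sup_{F,\epsilon}\ \limsup_{n\to\infty}\big\{W\big(F,(1-\epsilon)\log n\big)-r_n\big\},\tag{1.8}$$

*where $\varphi$ ranges over the uniformly good rules and $F,\epsilon$ are as in* (i). *The same identity holds with $\liminf$ on both sides.*

Part (i) makes no assumption on the family. It implies (1.3), and hence the theorem of [12]. It also implies that, for any choice of $\lambda_j\in\Lambda$,

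$$R_n(\boldsymbol\theta)\ge(1-o(1))\sum_{j:\Delta_j>0}\frac{\Delta_j\log n}{I_{\log n}(\theta_j,\lambda_j)},\qquad I_b(\theta,\lambda)=E_\theta\min\{\log\ell(Y),b\}.\tag{1.9}$$

The truncated information $I_b$ is always finite.

Part (ii) says that every asymptotic lower bound at $\boldsymbol\theta$ that is valid for all uniformly good rules follows from (1.7). Its hypothesis holds for all countable families, all monotone likelihood ratio families, all subfamilies of regular exponential families, and the family of all distributions on $[0,1]$. The rules used to prove (1.8) depend on $\boldsymbol\theta$. We also construct a single rule which, under a continuity condition, is optimal to first order at every $\boldsymbol\theta$.

The problem goes back to Robbins [16]. Rules that attain (1.3) are known for one-parameter exponential families [5, 12] and for bounded rewards [11], and Ramdas [15] has recently characterized the families with positive information in which one rule attains it everywhere. When the information is infinite, the conclusion of [15] is $ET_n(j)=o(\log n)$, without a rate. The bounded regret obtained in [3] has a different source, namely prior knowledge of $\mu^*$. When the right side of (1.3) is a finite positive number $C$, Theorem 1 returns the same constant. In that case (1.8) shows that every sequence $C\log n-o(\log n)$ can be beaten, so that second-order bounds like those of [10] need a hypothesis stronger than (1.2).

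To our knowledge, the optimal regret under infinite information has not been determined before. We find that its order can be any unbounded, increasing, sublinear concave function of $\log n$. We also obtain exact constants in families where the optimal regret is bounded, or is of order $(\log n)^p$, $\log n/\log\log n$, or $(\log n\log\log n)^{1/2}$. The last of these families shows that the hypothesis of (ii) cannot be omitted, and we do not claim a general formula when it fails.

The lower bound is proved in Section 2, the rules are constructed in Section 3, and the special families are treated in Section 4.

## 2. A Passage-Time Bound for the Sample Size from an Inferior Population

We use the change of measure of [12], but we do not apply the law of large numbers to the likelihood ratio. We compare $T_n(j)$ directly with the passage time computed from $Y_{j1},Y_{j2},\dots$, and we let the number of alternatives grow with $n$. Increasing covers like the one below also appear in [15].

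**Theorem 2.** *Let $\varphi$ be uniformly good, let $\Pi_j$ be inferior under $\boldsymbol\theta$, and let $0<\epsilon<1$. There are sets $\Lambda_1\subset\Lambda_2\subset\cdots$ with union $\Lambda$, each relatively closed in $\Lambda$ for the total variation distance, with the following property. Suppose that $F_n$ are finite subsets of one fixed $\Lambda_i$, that $\#F_n\le n^{\epsilon/4}$ for large $n$, and that $\sup_n\max_{\lambda\in F_n}\rho(\theta_j,\lambda)<1$. Then*

$$E_{\boldsymbol\theta}\big\{\tau\big(\theta_j,F_n,(1-\epsilon)\log n\big)-T_n(j)\big\}^+\to0.\tag{2.1}$$

*Proof.* For $\lambda\in\Lambda$, let $P^\lambda$ and $E^\lambda$ refer to the vector obtained from $\boldsymbol\theta$ by putting $\lambda$ in place of $\theta_j$. Under this vector every population other than $\Pi_j$ is inferior. By (1.2), the sets

$$\Lambda_i=\{\lambda\in\Lambda:E^\lambda(n-T_n(j))\le i\,n^{\epsilon/4}\text{ for all }n\}$$

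increase to $\Lambda$. They are relatively closed because, for fixed $n$, the expectation is continuous in $P_\lambda$ in total variation.

Put $b=(1-\epsilon)\log n$. Fix $\lambda\in\Lambda_i$, let $\ell$ be a likelihood ratio of $\theta_j$ to $\lambda$, and let $L_m=\sum_{t\le m}\log\ell(Y_{jt})$. The event

$$B_m=\{T_n(j)=m<\tau(\theta_j,\lambda,b)\}$$

involves only the first $m$ observations from $\Pi_j$, together with the other populations and the randomization. On this event $L_m<b$. Hence

$$P^\lambda(B_m)\ge E_{\boldsymbol\theta}\big(e^{-L_m};B_m\big)\ge e^{-b}P_{\boldsymbol\theta}(B_m).$$

Summing over $m\le n/2$ and using Markov's inequality, we get

$$P_{\boldsymbol\theta}\{T_n(j)<\tau(\theta_j,\lambda,b),\ T_n(j)\le n/2\}\le e^bP^\lambda\{T_n(j)\le n/2\}\le2i\,n^{-3\epsilon/4}.\tag{2.2}$$

Let $\tau_n=\tau(\theta_j,F_n,b)$. By Lemma 1(i) below, there is $\rho_0<1$ such that $P_{\boldsymbol\theta}\{\tau_n>m\}\le n\rho_0^m$ for all $m$ and all large $n$. Therefore $E_{\boldsymbol\theta}\tau_n^2=O(\log^2n)$, and $P_{\boldsymbol\theta}\{\tau_n>n/2\}$ is exponentially small. Adding (2.2) over $\lambda\in F_n$ now gives $P_{\boldsymbol\theta}\{T_n(j)<\tau_n\}=O(n^{-\epsilon/2})$. By the Schwarz inequality, the expectation in (2.1) is $O(n^{-\epsilon/4}\log n)$. ∎

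We shall repeatedly use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$. Part (ii) of the next lemma adapts Erickson's bound for renewal functions [8] to likelihood ratios.

**Lemma 1.** *Let $\lambda\ne\theta$, $\tau=\tau(\theta,\lambda,b)$ and $I_b=I_b(\theta,\lambda)$.*

(i) $P_\theta\{\tau>m\}\le e^{b/2}\rho(\theta,\lambda)^m$.

(ii) *If $I_b>0$, as is the case for large $b$, then $(b-1)/I_b\le E_\theta\tau\le2b/I_b$.*

(iii) *For finite nonempty $F$ not containing $\theta$, $U(\theta,F,b)/b\to1/\min_{\lambda\in F}I(\theta,\lambda)$ as $b\to\infty$.*

(iv) *As $b\to\infty$, $E_\theta\tau$ increases to $1/P_\theta\{\ell(Y)=\infty\}\le\infty$.*

*Proof.* Let $\xi_i=\log\ell(Y_i)$ and $L_m=\xi_1+\dots+\xi_m$. Since $E_\theta e^{-\xi_1}\le1$, the variable $\xi_1^-$ is integrable, and $I_b\uparrow I(\theta,\lambda)>0$.

(i) Apply Markov's inequality to $e^{-L_m/2}$, whose mean is $\rho(\theta,\lambda)^m$.

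(ii) We have $\sum_{i\le\tau}(\xi_i\wedge b)\le L_{\tau-1}+b\le2b$, so Wald's identity gives the upper bound. For the lower bound, let $\sigma$ be the smaller of $\tau$ and the first $i$ with $\xi_i\ge b$. Whether or not $\xi_\sigma\ge b$,

$$\sum_{i\le\sigma}(\xi_i\wedge b)\ge b+\inf_{m\ge0}L_m.$$

Ville's inequality for $e^{-L_m}$ shows that $E_\theta\inf_mL_m\ge-1$. Hence $I_bE_\theta\tau\ge I_bE_\theta\sigma\ge b-1$.

(iii) By the strong law, $\tau/b\to1/I(\theta,\lambda)$ almost surely for each $\lambda\in F$. Uniform integrability follows from (i).

(iv) As $b\to\infty$, $\tau$ increases to the first $i$ with $\xi_i=\infty$. ∎

*Proof of Theorem 1(i).* A finite set $F\subset\Lambda$ is contained in some $\Lambda_i$. Apply (2.1) with $F_n=F$ to each inferior population, and use (1.1). ∎

The bound (1.3) follows from (1.7) and Lemma 1(iii). The bound (1.9) follows from (1.7), Lemma 1(ii) and the monotonicity of $I_b$. By Lemma 1(iv), the regret is unbounded as soon as an inferior $P_{\theta_j}$ is absolutely continuous with respect to some $P_\lambda$ with $\lambda\in\Lambda$.

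## 3. Construction of Rules That Attain the Bound

Theorem 2 suggests that we sample a population until every parameter value that would make it the best has been rejected. Two difficulties arise. First, the target may be bounded or may grow arbitrarily slowly, so we cannot afford an unbounded amount of forced sampling. Second, the passage times need not be concentrated and they involve the unknown $\theta_j$, so an estimation failure must cost little in comparison with $U$, not merely with $\log n$.

We use likelihood-ratio confidence sequences, as in [12, 17]. To meet the second difficulty we let them restart at every observation, in the manner of cumulative sum procedures [13].

For the first construction, assume that $\Theta$ is a Borel subset of a Polish space and that the $P_\theta$ have jointly Borel densities $f(y;\theta)$ with respect to some *probability* measure $\nu$, with

$$\int f(y;\theta)\log f(y;\theta)\,d\nu(y)<\infty\qquad\text{for all }\theta.\tag{3.1}$$

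These densities are used in (1.4). Suprema over $\lambda$ are then universally measurable, which is all that we need.

Let $g_1,g_2,\dots$ list the probability densities with respect to $\nu$ that are proportional to positive step functions with rational values and finitely many rational break points. Given $Y_1,Y_2,\dots$, define the evidence against $\lambda$ by $e_0(\lambda)=0$ and

$$e_m(\lambda)=\sup_{r\ge1}\ \max_{0\le s<t\le m}\Big\{\sum_{i=s+1}^t\log\frac{g_r(Y_i)}{f(Y_i;\lambda)}-\log\big(2^r(s+1)(s+2)\big)\Big\}^+.$$

This is nondecreasing in $m$. Ville's inequality, summed over $r$ and $s$, gives

$$P_\lambda\big\{\sup_me_m(\lambda)\ge x\big\}\le e^{-x}\qquad(x>0).\tag{3.2}$$

Fix $\gamma>0$ and a nondecreasing positive sequence $b_n\sim\log n$ with $\sum_ne^{-b_n}\le\gamma$. Let $e^j_m$ denote the evidence computed from $\Pi_j$. At stage $n$ form the sets

$$D_n(j)=\bigcup\big\{(-\infty,\mu(\lambda)]:e^j_{T_{n-1}(j)}(\lambda)<b_n\big\},\tag{3.3}$$

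which are linearly ordered by inclusion. The rule $\varphi^*$ samples a population whose set is largest. If several populations share the largest set and this set has a greatest element $u$, it chooses among them one that minimizes $\inf\{e^j_{T_{n-1}(j)}(\lambda):\mu(\lambda)\ge u\}$. Any remaining tie is broken by index.

**Theorem 3.** *Assume* (3.1), *and let $\bar\Lambda=\{\lambda:\mu(\lambda)\ge\mu^*\}$.*

(i) *If $\Pi_j$ is inferior and*

$$U(\theta_j,\bar\Lambda,b)=O(b)\qquad\text{as }b\to\infty,\tag{3.4}$$

*then for every $\epsilon>0$ the rule $\varphi^*$ satisfies*

$$E_{\boldsymbol\theta}T_n(j)\le(1+o(1))\,U\big(\theta_j,\bar\Lambda,(1+\epsilon)\log n\big)+\gamma,\tag{3.5}$$

$$E_{\boldsymbol\theta}T_n(j)\le(1+o(1))\,U\big(\theta_j,\Lambda,(1+\epsilon)\log n\big)+O(1).\tag{3.6}$$

(ii) *Suppose that* (3.4) *holds for all $\boldsymbol\theta$ and all inferior populations. Then $\varphi^*$ is uniformly good. At every $\boldsymbol\theta$ for which $W(\Lambda,b)\to\infty$ and*

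$$\inf_{F,\epsilon}\ \limsup_{b\to\infty}\frac{W(\Lambda,(1+\epsilon)b)}{W(F,(1-\epsilon)b)}=1,\tag{3.7}$$

*its regret satisfies $R_n(\boldsymbol\theta)\sim W(\Lambda,\log n)$, while every uniformly good rule has $\liminf R_n(\boldsymbol\theta)/W(\Lambda,\log n)\ge1$.*

Condition (3.7) takes the place of the continuity of $I$ assumed in [12]. If $\Theta$ is finite, then (3.1) and (3.4) are automatic, and (3.7) holds whenever $W(\Lambda,\cdot)$ is regularly varying.

*Proof.* Let $N(A,x)$ be the least $m\ge0$ such that $e^j_m(\lambda)\ge x$ for all $\lambda\in A$. Choose an optimal population $\Pi_l$ and put $X=\sup_me^l_m(\theta_l)$. By (3.2), $EX\le1$, and the expected number of stages $t$ with $X\ge b_t$ is at most $\gamma$.

Consider a stage $t\le n$ at which $X<b_t$ and $\Pi_j$ is sampled. Then $\mu^*\in D_t(l)\subset D_t(j)$, and so $T_{t-1}(j)<N(\bar\Lambda,b_n)$. It follows that

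$$E_{\boldsymbol\theta}T_n(j)\le EN(\bar\Lambda,b_n)+\gamma.\tag{3.8}$$

If at such a stage $T_{t-1}(j)\ge N(\Lambda,b_n)$, then $D_t(j)=D_t(l)=(-\infty,\mu^*]$. The tie-breaking rule gives $\inf_{\lambda\in\bar\Lambda}e^j_{T_{t-1}(j)}(\lambda)\le X$, whence $T_{t-1}(j)<N(\bar\Lambda,X+1)$. Consequently

$$E_{\boldsymbol\theta}T_n(j)\le EN(\Lambda,b_n)+EN(\bar\Lambda,X+1)+\gamma.\tag{3.9}$$

By Lemma 2 below and (3.4), $EN(\bar\Lambda,x)=O(1+x)$. Since $X$ is independent of $Y_{j1},Y_{j2},\dots$, the middle term of (3.9) is finite. Lemma 2, applied with $\epsilon/2$, turns (3.8) and (3.9) into (3.5) and (3.6). Part (ii) follows from (3.6) and (1.7). ∎

**Lemma 2.** *Assume* (3.1). *If $U(\theta,A,b)=O(b)$, then for every $\epsilon>0$,*

$$E_\theta N(A,x)\le(1+o(1))\,U(\theta,A,(1+\epsilon)x)\qquad\text{as }x\to\infty.$$

*Proof.* Write $f=f(\cdot\,;\theta)$. We first check that

$$\inf_r\int f\log(f/g_r)\,d\nu=0,\tag{3.10}$$

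an approximation of a kind familiar from Barron's work [2]. For an integer $M\ge 2$, let $f_M=M\wedge(f\vee M^{-1})$. This is the $\nu$-almost everywhere limit of step functions of the kind described above with values in $[M^{-1},M]$. By dominated convergence, the infimum in (3.10) is at most

$$\int f\log(f/f_M)\,d\nu+\log\int f_M\,d\nu\le\int_{\{f>M\}}f\log f\,d\nu+M^{-1},$$

and this tends to zero.

We may assume that $A$ is nonempty. By monotonicity, and because $\epsilon$ is arbitrary, we may also assume that $x$ is an integer. Put $u_x=U(\theta,A,(1+\epsilon)x)$, so that $1\le u_x\le Kx$ for large $x$. Fix an integer $M>3K$, and choose $r$ with $\int f\log(f/g_r)\,d\nu<\epsilon/(2M)$.

Divide the observations into consecutive trials. A trial lasts for $\tau\wedge Mx$ observations, where $\tau=\tau(\theta,A,(1+\epsilon)x)$ is computed afresh from the start of the trial. Call the trial a success if $\tau\le Mx$ and all partial sums of $\log(f/g_r)(Y_i)$ from its start to its end are at most $\epsilon x/2$. The trials are independent and identically distributed. By Markov's inequality and the strong law, their success probability satisfies

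$$p_x\ge1-K/M-o(1),$$

which exceeds $1/2$ for large $x$.

Suppose that one of the first $x$ trials succeeds, and that it begins after $s$ observations. For each $\lambda\in A$ there is a time $t$ in this trial at which

$$\sum_{i=s+1}^t\log\frac{g_r(Y_i)}{f(Y_i;\lambda)}\ge(1+\epsilon/2)x.$$

Since $s\le Mx^2$, we have $\log(2^r(s+1)(s+2))\le\epsilon x/2$ for large $x$. Thus $N(A,x)$ is no later than the end of this trial.

In particular, $P_\theta\{N(A,y)>My^2\}\le2^{-y}$ for all large integers $y$. Since $N(A,x)\le N(A,y)$ for $y\ge x$,

$$E_\theta\{N(A,x)-Mx^2\}^+\le\sum_{y\ge x}M(2y+1)2^{-y}\to0.$$

By Wald's identity, the first successful trial ends after at most $u_x/p_x$ observations on average. Hence

$$E_\theta N(A,x)\le u_x/p_x+Mx^22^{-x}+o(1).$$

Letting $x\to\infty$ and then $M\to\infty$ completes the proof. ∎

The identity (1.8) calls for a rule with $1-\epsilon$ in place of $1+\epsilon$ and with no factor $1+o(1)$. We obtain it by acting as though $\boldsymbol\theta$ were true, and by passing to a safe rule whenever the data disagree. A similar test-and-fall-back design is used in [6]. Assumption (3.1) is no longer needed.

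**Theorem 4.** *Under the hypothesis of Theorem* 1(ii), *there are finite subsets $G_2\subset G_3\subset\cdots$ of $\Lambda$ with the following property. For every $\gamma>0$ and every nondecreasing integer sequence $i(n)\ge2$ that tends to infinity slowly enough, some uniformly good rule satisfies*

$$R_n(\boldsymbol\theta)\le W\big(G_{i(n)},(1-1/i(n))\log n\big)+\gamma\qquad\text{for all }n\ge2.\tag{3.11}$$

*Proof.* Let $J$ be the set of indices that are inferior under $\boldsymbol\theta$. A finite union of controlled sets is controlled. Thus for each $j\in J$ there are sets $A_{ji}$, controlled relative to $\theta_j$, that increase to $\Lambda$ as $i\to\infty$. Choose nondecreasing positive integers $M_i$ such that

$$\rho(\theta_j,\lambda)^{M_i}\le e^{-4}\qquad(j\in J,\ \lambda\in A_{ji}).$$

Apply (1.6) to $A_{ji}$ with $\eta_i=1/\{i(2M_i+1)\}$. This gives a finite collection $\mathcal L_{ji}$ of likelihood ratios of $\theta_j$ to the members of a finite set $F_{ji}\subset A_{ji}$. Let $G_i$ be the union of the $F_{ji'}$ over $j\in J$ and $i'\le i$. By "slowly enough" we mean that $M_{i(n)}\le\log n$ and $\#G_{i(n)}\le n$ for all $n\ge n_0$, for some $n_0\ge3$.

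*The tests.* Let $n\ge n_0$, $i=i(n)$ and $m_n=M_i\lceil\log n\rceil$. Let $\sigma_{jn}$ be the number of observations from $\Pi_j$ by which the running product of each $\ell\in\mathcal L_{ji}$ has reached $n^{1-1/i}$ at least once, with the convention $0\cdot\infty=0$. Lemma 1(i) gives

$$P_{\theta_j}\{\sigma_{jn}>m_n\}\le n\cdot n^{1/2}\cdot n^{-4}=n^{-5/2}.\tag{3.12}$$

If $\lambda\in A_{ji}$, then for some $\ell\in\mathcal L_{ji}$ the products of $e^{-\eta_i}\ell(Y_t)^{1-\eta_i}$ form a supermartingale under $P_\lambda$. On $\{\sigma_{jn}\le m_n\}$ this supermartingale reaches

$$n^{(1-\eta_i)(1-1/i)}e^{-\eta_im_n}\ge n^{1-2/i}.$$

Therefore

$$P_\lambda\{\sigma_{jn}\le m_n\}\le n^{-1+2/i(n)}\qquad(\lambda\in A_{j,i(n)}).\tag{3.13}$$

*The rule.* Before stage $n_0$, sample a population outside $J$ and discard the observations. Each later stage is either ordinary or exceptional. Exceptional stages are given to the uniformly good rule $\varphi^0$ of Lemma 3 below, which sees and counts only those stages. We may regard the two kinds of stages as drawing on independent sequences of observations. The $\sigma_{jn}$ are computed from the ordinary sequences.

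Let $t_j$ be the number of ordinary observations taken so far from $\Pi_j$. Stage $n$ is exceptional if

(a) $t_j\ge m_n$ and $\sigma_{jn}>m_n$ for some $j\in J$; or

(b) for some $l\notin J$ with $t_l\ge1$, the Kolmogorov distance between $P_{\theta_l}$ and the empirical distribution of these $t_l$ observations exceeds $(2t_l^{-1}\log n)^{1/2}$.

At an ordinary stage, sample the first $j\in J$ with $t_j<\sigma_{jn}$. If there is none, sample an $l\notin J$ with the smallest $t_l$. Because (a) fails at an ordinary stage, $t_j<m_n$ in the first case, and $\sigma_{jn}\le m_n$ for all $j\in J$ in the second.

*The regret at $\boldsymbol\theta$.* An empirical distribution based on $m$ observations is at Kolmogorov distance more than $x$ from the true one with probability at most $2e^{-2mx^2}$ [14]. By this inequality, summed over $m\le n$, and by (3.12), stage $n$ is exceptional with probability at most $3kn^{-5/2}$. If $n_0$ is large, the total expected cost of exceptional stages is therefore at most $\gamma$. For $j\in J$, the number of ordinary observations up to stage $n$ is almost surely at most

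$$\max_{n_0\le t\le n}\sigma_{jt}\le\tau\big(\theta_j,G_{i(n)},(1-1/i(n))\log n\big).$$

This proves (3.11).

*The regret at an arbitrary $\boldsymbol\theta'$.* The exceptional stages among the first $n$ cost no more than $n$ stages of $\varphi^0$. Each population in $J$ receives at most $m_n=O(\log^2n)$ ordinary stages. For the ordinary stages spent outside $J$ there are three cases.

First, suppose that $\theta'_l\ne\theta_l$ for some $l\notin J$. Up to stage $n$, the count $t_l$ is at most one more than the number of $m$ for which the $m$th empirical distribution lies within $(2m^{-1}\log n)^{1/2}$ of $P_{\theta_l}$. By the inequality just quoted, this number has expectation $O(\log n)$. The other counts outside $J$ are at most $t_l+1$.

Second, suppose that $\theta_l'=\theta_l$ for all $l\notin J$ and that no $\theta_j'$ belongs to $\Lambda$. Then these stages cost nothing.

Third, suppose that $\theta'_j\in\Lambda$ for some $j\in J$. Then $\theta'_j\in A_{j,i(t)}$ for large $t$. By (3.13), the expected number of these stages is at most $O(1)+\sum_{t\le n}t^{-1+2/i(t)}$, which is $o(n^a)$ for every $a>0$.

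Hence (1.2) holds. ∎

The next lemma is a version of a known fact (cf. [1, 16]).

**Lemma 3.** *There is a rule $\varphi^0$ whose regret is $O(\log^3n)$ for any $k$ distributions with finite means.*

*Proof.* Let $\hat\mu_m$ be the average of the first $m$ observations from a population, each clipped to $[-m^{1/4},m^{1/4}]$. Then $E\hat\mu_m\to\mu$. For each $c>0$ and all large $m$, Hoeffding's inequality gives

$$P\{|\hat\mu_m-\mu|>c\}\le2\exp(-c^2m^{1/2}/8).$$

At stage $n$, sample a population with at most $\log^3n$ observations if there is one, and otherwise a population with the largest estimate. Take $c$ smaller than half the least positive $\Delta_j$. For large $n$, the probability that the second clause selects an inferior population is at most $2k\sum_{m>\log^3n}\exp(-c^2m^{1/2}/8)$, which is summable in $n$. ∎

*Proof of Theorem 1(ii).* By (1.7), the left side of (1.8) is at least the right side. Let $s$ be a real number greater than the right side. For each fixed $i$,

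$$W\big(G_i,(1-1/i)\log n\big)-r_n<s\tag{3.14}$$

for all large $n$. If $i(n)$ increases slowly enough, then (3.14) holds with $i=i(n)$ for all large $n$. Theorem 4 then gives a uniformly good rule with $\limsup\{R_n(\boldsymbol\theta)-r_n\}\le s+\gamma$. Since $s$ and $\gamma$ are arbitrary, (1.8) follows.

In the version with $\liminf$, (3.14) holds for infinitely many $n$. It suffices to keep $i(n)$ at each value until one such $n$ has occurred. ∎

## 4. Passage Times and Optimal Regret for Special Distributions

We first verify the hypothesis of Theorem 1(ii) for the families mentioned in Section 1.

**Lemma 4.** *Let $\mu(\theta)<\mu^*$. In each of the following cases $\Lambda$ is a countable union of sets controlled relative to $\theta$.*

(i) *$\Theta$ is countable.*

(ii) *$\Theta$ is a set of real numbers and the family has monotone likelihood ratio.*

(iii) *The $P_\lambda$, $\lambda\in\Lambda$, belong to a finite-dimensional exponential family, with parameters in the interior of its natural parameter space.*

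(iv) *The family consists of all distributions on $[0,1]$.*

*Proof.* By Jensen's inequality, $E_\lambda\ell\le1$ implies $E_\lambda\ell^{1-\eta}\le1$. Also, $\sup_A\rho(\theta,\lambda)<1$ whenever $A$ is at positive total variation distance from $P_\theta$.

(i) Use singletons.

(ii) The set $\Lambda$ is a countable union of sets $A=\{\lambda\ge\lambda_0\}$ with $\lambda_0\in\Lambda$. Extend $f_\theta/f_{\lambda_0}$ to a nonincreasing function $\ell$ on the line. The family is stochastically ordered, so $E_\lambda\ell\le E_{\lambda_0}\ell\le1$ for $\lambda\in A$. For the same reason, the Kolmogorov distance from $P_\theta$ to $P_\lambda$ is at least that to $P_{\lambda_0}$.

(iii) Let $A$ consist of the $\lambda\in\Lambda$ with $\rho(\theta,\lambda)\le1-1/i$ whose natural parameters lie in a fixed compact subset of the interior. Countably many such sets cover $\Lambda$. Hölder's inequality gives

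$$E_\lambda(f_\theta/f_{\lambda'})^{1-\eta}\le\big\{E_{\lambda'}(f_\lambda/f_{\lambda'})^{1/\eta}\big\}^\eta.$$

By the continuity of the cumulant function, the right side tends to $1$, uniformly on $A$, as the two natural parameters approach each other. A sufficiently fine finite net in $A$ therefore gives (1.6).

(iv) Use $A=\{\lambda:\mu(\lambda)\ge r\}$ for rational $r\in(\mu^*,1)$. Honda and Takemura [11] show that, for some $0\le c\le1/(1-r)$, the function $\ell(y)=1-c(y-r)$ on $[0,1]$ is a likelihood ratio of $\theta$ to a distribution with mean $r$. Clearly $E_\lambda\ell\le1$ on $A$. ∎

**Example 1.** Let $P_\theta$, $\theta$ real, have Lebesgue density $h(y-\theta)$. Assume that $h$ has a finite mean, is positive on an interval $(0,c)$ with $c\le\infty$, and vanishes elsewhere. Let $H$ be its distribution function.

For $\lambda>\theta$ we have $P_\theta\{\ell=\infty\}=H(\lambda-\theta)>0$, so the right side of (1.3) is zero. Theorem 2 and Lemma 1(iv), with $\lambda\downarrow\theta^*$, show that every uniformly good rule satisfies

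$$\lim_{n\to\infty}R_n(\boldsymbol\theta)\ge\sum_{j:\Delta_j>0}\frac{\Delta_j}{H(\Delta_j)}.\tag{4.1}$$

Equality holds at every $\boldsymbol\theta$ for the rule that samples each population once and thereafter samples the one whose smallest observation is largest. Indeed, this rule never returns to a population that has produced a value below $\theta^*$. For uniform distributions of unit width, an inferior population thus costs exactly $\max(1,\Delta_j)$. For shifted standard exponential distributions it costs $\Delta_j/(1-e^{-\Delta_j})$.

One alternative is not always enough. Let $P_\theta$ be uniform on $\{1,\dots,s\}$, let $P_{\theta^*}$ be its translate by $1$, and for $r\le s$ let $P_{\lambda_r}$ be obtained from $P_\theta$ by moving the atom at $r$ to $r+2s$. Take the family of these $s+2$ distributions and $\boldsymbol\theta=(\theta,\theta^*)$. Then $\tau(\theta,\Lambda,b)$ is the time needed to observe all $s$ values. By (1.8) with $r_n=0$, the infimum of $\lim R_n(\boldsymbol\theta)$ over uniformly good rules is $s(1+\frac12+\dots+\frac1s)$. A single alternative gives only the lower bound $s$.

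**Example 2.** Let $\nu$ be a distribution on $(0,\infty)$ with finite mean and with $\int y^{-1}d\nu=\infty$, and let

$$f(y;\theta)=e^{-\theta/y}/Z(\theta),\qquad\theta\ge0,$$

where $Z(\theta)$ is the normalizing constant. These densities are bounded and have monotone likelihood ratio, and $\mu$ is strictly increasing. With $S_m=\sum_{i\le m}1/Y_i$, the log likelihood ratio of $\theta$ to $\lambda$ is

$$L_m=(\lambda-\theta)S_m+m\log\{Z(\lambda)/Z(\theta)\}.$$

It is convex in $\lambda$ and vanishes at $\lambda=\theta$. Hence $\tau(\theta_j,\bar\Lambda,b)=\tau(\theta_j,\theta^*,b)$, condition (3.4) holds, and $\varphi^*$ is uniformly good. For an inferior $\theta_j>0$ the information is finite, and we recover $ET_n(j)\sim(\log n)/I(\theta_j,\theta^*)$.

Now let $\theta_j=0$, so that the information is infinite. Put $\kappa(x)=\inf\{m:S_m\ge x\}$ and $V(x)=E\kappa(x)$. Here $L_m=\lambda S_m-cm$ with $c=-\log Z(\lambda)>0$, and so $\tau(0,\lambda,b)\ge\kappa(b/\lambda)$. Conversely, for $\delta>0$ we have $\tau(0,\lambda,b)\le\kappa((1+\delta)b/\lambda)$ unless the latter exceeds $\delta b/c$. Since $E(1/Y)=\infty$, this exception has probability exponentially small in $b$. As $E\tau^2=O(b^2)$, we obtain

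$$V(b/\lambda)\le U(0,\lambda,b)\le V((1+\delta)b/\lambda)+o(1).\tag{4.2}$$

Take $\nu$ to be the gamma distribution with shape $0<p\le1$ and unit scale, which gives a family of generalized inverse Gaussian distributions. Then $P\{1/Y>x\}\sim x^{-p}/\Gamma(1+p)$. We use the following facts from renewal theory [7; 9, Chs. XI and XIV]. For $p<1$,

$$V(x)P\{1/Y>x\}\to1/\{\Gamma(1+p)\Gamma(1-p)\},$$

and $\kappa(x)/V(x)$ converges in law to the Mittag-Leffler distribution of order $p$ with mean one. For $p=1$, $V(x)\sim x/\log x$. By (2.1), (3.5) and (4.2), the rule $\varphi^*$ has

$$ET_n(j)\sim\begin{cases}\dfrac{1}{\Gamma(1-p)}\Big(\dfrac{\log n}{\theta^*}\Big)^p,&0<p<1,\\[3mm]\dfrac{\log n}{\theta^*\log\log n},&p=1,\end{cases}\tag{4.3}$$

and no uniformly good rule has a smaller constant.

Let $p<1$ and $\kappa_n=\kappa((\log n)/\theta^*)$, and consider any uniformly good rule that satisfies (4.3). Theorem 2 and the regular variation of $V$ give $E(\kappa_n-T_n(j))^+=o(E\kappa_n)$. Since the two means are asymptotically equal, $E|T_n(j)-\kappa_n|=o(E\kappa_n)$. Thus for *every* such rule, $T_n(j)/ET_n(j)$ has a nondegenerate Mittag-Leffler limit. In the setting of [12], the corresponding ratio tends to $1$.

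Other choices of $\nu$ give other rates. Let $v(b)=E\min(1/Y,b)$ under $\nu$. For fixed $\lambda>0$, $I_b(0,\lambda)$ is of order $v(b)$. By Lemma 1(ii), (1.7) and (3.5), the optimal regret at $\boldsymbol\theta=(0,1)$ is of order $(\log n)/v(\log n)$.

Now let $B$ be any increasing concave function with $B(0)=1$, $B(b)\to\infty$ and $B(b)=o(b)$. The function $q(b)=b/B(b)$ satisfies $q(t)\le q(b)(1+t/b)$, so its least concave majorant $\bar q$ lies between $q$ and $2q$. The right derivative of $\bar q$ is at most $1$ and decreases to $0$, so it is the tail function of a nonnegative random variable $X$. If $\nu$ is the law of $1/(1+X)$, then $|v-\bar q|\le1$. For this family the optimal regret is of order $B(\log n)$.

**Example 3.** Let $\Theta=(0,1)$, and let $P_\theta$ have Lebesgue density $h(y-\theta)$, where

$$h(y)=e^2\pi^{-1/2}\exp(-y^2-y^{-2}),\qquad h(0)=0.$$

These densities are infinitely differentiable, the distributions are mutually absolutely continuous, and $\mu(\theta)=\theta$. Condition (3.1) holds with $\nu$ standard normal. For an inferior $\Pi_j$, put $h_j=\min\{h(\lambda-\theta_j):\theta^*\le\lambda\le1\}>0$. We shall show that, whenever the $\theta_j$ are not all equal, $\varphi^*$ has

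$$R_n(\boldsymbol\theta)\sim\Big(\sum_{j:\Delta_j>0}\frac{\Delta_j}{h_j}\Big)\Big(\frac{\log n\,\log\log n}{2\pi}\Big)^{1/2},\tag{4.4}$$

and that no uniformly good rule has a smaller constant.

Fix an inferior $\theta=\theta_j$, and define

$$s(b)=h_j^{-1}\Big(\frac{b\log b}{2\pi}\Big)^{1/2},\qquad Q_m(\lambda)=\sum_{i\le m}(Y_i-\lambda)^{-2}.$$

The log likelihood ratio $L_m(\lambda)$ of $\theta$ to $\lambda$ satisfies

$$|L_m(\lambda)-Q_m(\lambda)|\le\sum_{i\le m}\zeta_i,\qquad\zeta_i=(Y_i-\theta)^{-2}+2|Y_i-\theta|+1,\tag{4.5}$$

and $E_\theta e^{\zeta_1/2}<\infty$. Let $\delta>0$ be small.

*Upper bound.* Let $b$ be large and $1\le m\le b^{2/3}$. Then $P\{\sum_{i\le m}\zeta_i>\delta b\}\le e^{-\delta b/3}$. Outside this event, $\tau(\theta,\bar\Lambda,b)>m$ implies that $Q_m(\lambda)<(1+\delta)b$ for some $\lambda\in[\theta^*,1]$. In particular, $|Y_i-\lambda|>(2b)^{-1/2}$ for all $i\le m$. If $\lambda'$ is the nearest point of a grid in $[\theta^*,1]$ with mesh $\delta b^{-1/2}$, then $|Y_i-\lambda'|\ge(1-2\delta)|Y_i-\lambda|$. Hence $Q_m(\lambda')\le b'$, where $b'=(1+6\delta)b$.

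Since $\int(1-e^{-t/y^2})\,dy=2(\pi t)^{1/2}$ and $h$ is bounded and uniformly continuous,

$$E_\theta\exp\{-t(Y-\lambda')^{-2}\}\le\exp\{-2(1-\delta)h_j(\pi t)^{1/2}\}$$

for all small $t$, uniformly in $\lambda'\in[\theta^*,1]$. Apply Markov's inequality to $e^{-tQ_m(\lambda')}$ with $t=\pi\{(1-\delta)h_jm/b'\}^2=O(b^{-2/3})$, and add over the grid. This gives

$$P_\theta\{\tau(\theta,\bar\Lambda,b)>m\}\le e^{-\delta b/3}+2\delta^{-1}b^{1/2}\exp\{-(1-8\delta)\pi h_j^2m^2/b\}.\tag{4.6}$$

The sum of (4.6) over $(1+5\delta)s(b)\le m\le b^{2/3}$ is $o(s(b))$. For $m>b^{2/3}$, use the monotonicity of $\tau$ in $b$ and apply (4.6) with $m^{3/2}$ in place of $b$. The sum of these remaining terms tends to zero. Therefore $U(\theta,\bar\Lambda,b)\le(1+o(1))s(b)$. By Theorem 3, $\varphi^*$ is uniformly good and $ET_n(j)\le(1+o(1))s(\log n)$.

*Lower bound.* Take any uniformly good rule and any $0<\epsilon<1$, and put $b=(1-\epsilon)\log n$. Choose an open subinterval of $(\theta^*,1)$ on which $h(\lambda-\theta)\le(1+\delta)h_j$. The map $\lambda\mapsto P_\lambda$ is continuous in total variation. By Baire's theorem, one of the sets $\Lambda_i$ of Theorem 2 contains a nondegenerate compact interval $K$ inside this subinterval.

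Put $d=b^{-1/2+\delta}$. Place in $K$ as many disjoint open windows of length $2d$ as possible, and let $F_n$ be the set of their midpoints. Then $\#F_n$ is of order $b^{1/2-\delta}$, and Theorem 2 applies. Let $m=\lfloor(1-4\delta)s(b)\rfloor$. We claim that

$$P_\theta\{\tau(\theta,F_n,b)>m\}\to1.\tag{4.7}$$

Let $N$ be an independent Poisson variable with mean $(1+\delta)m$, so that $P\{N\ge m\}\to1$. The points $Y_1,\dots,Y_N$ form a Poisson process whose intensity on $K$ is at most $\beta=(1+\delta)^2mh_j$. For $\lambda\in F_n$, let $Q'(\lambda)$ be the sum of $(Y_i-\lambda)^{-2}$ over those points that fall in the window of $\lambda$. These sums are independent. Each is stochastically smaller than the corresponding sum over a homogeneous Poisson process of rate $\beta$ on the whole line. That sum has Laplace transform $\exp\{-2\beta(\pi t)^{1/2}\}$, so it is distributed as $2\pi\beta^2/\chi^2_1$. Hence

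$$P\{Q'(\lambda)\le(1-\delta)b\}\ge P\{\chi_1^2\ge a\log b\}=b^{-a/2+o(1)},\qquad a=\frac{(1+\delta)^4(1-4\delta)^2}{1-\delta}.$$

For small $\delta$ we have $a/2<1/2-\delta$. Thus, with probability tending to one, $Q'(\lambda)\le(1-\delta)b$ for some $\lambda\in F_n$.

Let $Q''(\lambda)$ be the part of $Q_m(\lambda)$ that comes from observations outside the window of $\lambda$. After multiplication by $d^2$, its $m$ terms are independent, lie in $[0,1]$, and have mean $O(d)$. Therefore

$$P\{Q''(\lambda)>\delta b/2\}\le\exp\{O(md)-\delta bd^2/2\}\le\exp(-\delta b^{2\delta}/3)$$

for large $b$, and the sum of these probabilities over $F_n$ tends to zero.

With probability tending to one, then, some $\lambda\in F_n$ has $Q_m(\lambda)\le(1-\delta/2)b$. Now $Q_t(\lambda)$ increases with $t$, and $b^{-1}\sum_{i\le m}\zeta_i\to0$ in probability. So (4.5) shows that, with probability tending to one, $L_t(\lambda)<b$ for all $t\le m$. This proves (4.7).

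By (2.1), $ET_n(j)\ge(1-4\delta-o(1))\,s((1-\epsilon)\log n)$. Letting $\delta$ and $\epsilon$ tend to zero completes the proof of (4.4) and of its optimality.

In this example $I_b(\theta,\lambda)$ is of order $b^{1/2}$ for $\lambda\neq\theta$, by (4.5). Lemma 1(ii) then gives $W(F,\log n)=O((\log n)^{1/2})$ for every fixed finite $F$. Hence (1.8) fails for this family, and the growing sets of alternatives in Theorem 2 are needed even to obtain the correct order.
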